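# Global Stability Conditions and a Prevalence Band for SIS Epidemics under Fully Rational Game-Theoretic Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time, degree-based mean-field SIS epidemic in which infected nodes do not activate, and susceptible nodes stop activating when the prevalence exceeds a degree-dependent threshold. Hota, Sneh and Gupta determined when this switched system has an endemic equilibrium. They conjectured that the equilibrium is globally stable, possibly under mild further assumptions, and that a threshold acts as a sliding surface when there is no equilibrium. We answer both questions in their parameter range $\beta d_{\max}\le1$, $\delta<\beta d_{\rm avg}$, where $\beta$ and $\delta$ are the infection and recovery rates. From every nonzero initial state, all limit points of the prevalence lie in $[(1-\delta)y^\circ,e^{\beta d_{\rm avg}}y^\circ]$, where $y^\circ$ is the equilibrium prevalence or the conjectured sliding threshold. In the latter case, the prevalence crosses $y^\circ$ infinitely often or converges to it. An endemic equilibrium that does not lie on a threshold is globally asymptotically stable under any one of three explicit conditions. In general it is not: it can coexist with a stable two-cycle, even for arbitrarily small rates. These cycles also show that two of the three conditions are sharp.

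## 1. Introduction

People who weigh the benefit of social contact against the risk of infection withdraw when a disease is widespread and return when it recedes. Those with many contacts face a higher risk and withdraw first. When decisions are revised at discrete times, an entire group may change its behavior at once. The prevalence can then overshoot and trigger a response from another group.

An equilibrium calculation does not tell us whether these overshoots die out, or how large they can become. We study both questions for the activity-driven susceptible-infected-susceptible (SIS) epidemic of Hota, Sneh and Gupta [1], with fully rational nodes and heterogeneous degrees.

### 1.1. Related work

Without behavioral feedback, global stability of the endemic state of the multigroup SIS model goes back to Lajmanovich and Yorke [2]. The discrete-time model is analyzed in [3, 4, 5]. In particular, [4] proves global stability under a step-size condition. For the model below, that condition reads $\delta+\beta d_{\max}\le1$.

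The closest work is [1]. For a single degree, [1, Proposition 4.6] shows convergence or oscillation around a threshold. For several degrees, [1, Theorem 4.9] characterizes the existence of an endemic equilibrium, and [1, Remark 4.10] poses the two conjectures studied here. Selfish threshold responses in continuous time were considered earlier in [6]. More recently, Satapathi and Hota [7] studied a continuous-time model of protection adoption with degree-dependent thresholds. They prove existence and uniqueness of the endemic equilibrium, which may lie on a threshold, and illustrate convergence numerically. Persistence and periodic orbits of SIS models under prescribed switching signals are treated in [8].

Several of our tools are classical. Describing discrete-time sliding by a band around the surface is standard [9]. Bounding degree-based SIS models through upper and lower limits appears in [10], and piecewise linear Lyapunov functions are familiar from compartmental systems [11]. We also use the rising sun argument of Riesz [12], and the local stability argument of [5].

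### 1.2. Summary of contributions

Section 2 recalls the model and the theorem of [1]. All our results assume $\beta d_{\max}\le1$ and $\delta<\beta d_{\rm avg}$, which is the range covered by the endemic part of that theorem.

In Section 3, we bound the long-run prevalence from both sides. The ratio between the bounds does not depend on the number of degrees or on the spacing of the thresholds. This proves the sliding conjecture, in the sense of recurrent crossing within an explicit band, apart from one boundary case in which the prevalence may converge to the threshold instead. We also prove that an endemic equilibrium off the thresholds is always locally stable, and give three conditions under which it is globally stable. None of them requires $\delta+\beta d_{\max}\le1$.

In Section 4, we construct stable periodic orbits. They show that the stability conjecture is false without an additional assumption. They also show that two of our stability conditions, and the constant in the lower bound, cannot be improved in general. All proofs are in Appendix A.

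## 2. A-SIS Epidemic under Fully Rational Activation

Let $d_1<\dots<d_p$ be positive integers. A proportion $m_i>0$ of the nodes has degree $d_i$, with $\sum_im_i=1$, and we call these nodes *class* $i$. Let $x_i(k)\in[0,1]$ be the infected proportion of class $i$ at time $k$. The *prevalence* is $y(k)=\sum_im_ix_i(k)$. With $L$ denoting the loss upon infection, put
$$b_i=\beta d_i,\qquad \theta_i=\frac1{Lb_i},\qquad B_j=\sum_{i\le j}m_ib_i,\qquad B=B_p=\beta d_{\rm avg}.$$
We use the conventions $b_0=B_0=0$, $\theta_0=\infty$ and $\theta_{p+1}=0$.

Suppose that nodes are fully rational and that the penalty for activating while infected exceeds the benefit. The closed-loop dynamics of [1] is then
$$x_i(k+1)=\begin{cases}(1-\delta)x_i(k)+(1-x_i(k))\,b_i\,y(k),& y(k)\le\theta_i,\\ (1-\delta)x_i(k),& y(k)>\theta_i.\end{cases}\tag{2.1}$$
Class $i$ is *active* in the first case and *inactive* in the second. Since $\theta_1>\dots>\theta_p$, the active classes always form an initial segment $\{1,\dots,l\}$.

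The disease dies out if $\delta\ge B$, and the case $p=1$ is treated in [1]. We therefore work under the following assumption.

**Assumption 2.1.** We have $p\ge2$, $L>0$, $\beta d_p\le1$ and $0<\delta<B$.

For $w\ge0$, define
$$a_i(w)=\frac{b_iw}{\delta+b_iw},\qquad \Phi_j(w)=\sum_{i\le j}m_ia_i(w).$$
Thus $a_i(w)$ is the steady state of an active class at constant prevalence $w$, and $b_iw(1-a_i(w))=\delta a_i(w)$. The function $a_i(w)$ is increasing, and $a_i(w)/w$ is strictly decreasing.

Let $y_j^*$ be the largest nonnegative fixed point of $\Phi_j$. It is denoted $\bar x^{**}(\mathcal D_j)$ in [1], and is positive exactly when $B_j>\delta$. For $w>0$, the difference $\Phi_j(w)-w$ has the sign of $y_j^*-w$. Using also $\Phi_p\le a_p$, we obtain
$$0=y_0^*\le y_1^*\le\dots\le y_p^*\le1-\frac{\delta}{b_p},\qquad \sum_{i\le j}m_ib_i\bigl(1-a_i(y_j^*)\bigr)=\min\{\delta,B_j\}.\tag{2.2}$$
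Finally, set
$$r=\max\{j\in\{0,\dots,p\}:y_j^*\le\theta_j\},\qquad y^\circ=\max\{y_r^*,\theta_{r+1}\}.\tag{2.3}$$

**Theorem 2.2** ([1, Theorem 4.9]). *Under Assumption 2.1, the dynamics (2.1) has a nonzero equilibrium if and only if $y_r^*>\theta_{r+1}$. This equilibrium is*
$$x^*=\bigl(a_1(y_r^*),\dots,a_r(y_r^*),0,\dots,0\bigr).$$

We call $x^*$ *globally asymptotically stable* if it is Lyapunov stable and attracts every point of $[0,1]^p\setminus\{0\}$. The first conjecture in [1] is that this holds, possibly under mild additional assumptions. The second is that $y=\theta_{r+1}$ acts as a sliding surface when $y_r^*\le\theta_{r+1}$.

## 3. Analysis of Closed-Loop Dynamics

Throughout this section, Assumption 2.1 holds and $x(0)\in[0,1]^p\setminus\{0\}$. We write $\underline y=\liminf_ky(k)$ and $\overline y=\limsup_ky(k)$.

### 3.1. Bounds on the long-run prevalence

In one step, the prevalence falls at most by the factor $1-\delta$. The difficulty is to show that successive overshoots do not accumulate. We begin with the lower bound.

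**Proposition 3.1.** *Let $L>1$ and $\kappa=L/(L-1)$. For $q\in\{1,\dots,p\}$, define*
$$c_q=\min_{1\le l\le q}\theta_l\Bigl(1-\min\{\delta,\ \kappa(B_q-B_{l-1})\}\Bigr),$$
*so that $c_q\ge(1-\delta)\theta_q$. Then $\underline y\ge\min\{y_q^*,c_q\}$. Moreover, if $(1-\delta)\theta_q<y_q^*$, then $y(k)>(1-\delta)\theta_q$ for all large $k$.*

The proof is an induction over partial sums of the infected masses. It relies on the fact that the more exposed classes withdraw first.

For the upper bound, the thresholds may be so close that no single gap between them contains an overshoot. We use a covering argument to find a level near $y^\circ$ around which little mass switches, and construct a Lyapunov function for that level. Define
$$\Gamma=B-\delta+\frac{\delta}{1+\delta L}.$$
Note that $\Gamma<B$ and $\Gamma<B-\delta+1/L$.

**Proposition 3.2.** *We have $\overline y\le e^{\Gamma}y^\circ$.*

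### 3.2. Stability and sliding

These two bounds lead to the main result.

**Theorem 3.3.** *Consider (2.1) under Assumption 2.1, with $x(0)\in[0,1]^p\setminus\{0\}$.*

1. *The prevalence satisfies*
$$(1-\delta)\,y^\circ\le\underline y\le y^\circ\le\overline y\le e^{\Gamma}y^\circ.$$

2. *Suppose $y_r^*>\theta_{r+1}$. If $y_r^*=\theta_r$, then $x^*$ is not Lyapunov stable. If $y_r^*<\theta_r$, then $x^*$ is locally exponentially stable, and it is globally asymptotically stable under any one of the following conditions:*
   - *(a) $r=p$;*
   - *(b) $r<p$ and $d_r\le(1-\delta)\,d_{r+1}$;*
   - *(c) $\beta d_p\,(1+\max_im_id_i)\le1+\delta$.*

3. *Suppose $y_r^*\le\theta_{r+1}$, so that $y^\circ=\theta_{r+1}$. If $y_r^*<\theta_{r+1}$, then each of the inequalities $y(k)>\theta_{r+1}$ and $y(k)\le\theta_{r+1}$ holds infinitely often. If $y_r^*=\theta_{r+1}$, then either the same is true or $y(k)\to\theta_{r+1}$ from above.*

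Condition (b) involves only the recovery rate and the two degrees adjacent to the cutoff. Condition (c) does not involve $L$ or $r$, and it holds for every degree distribution once $\beta$ is small enough. In both cases, the equilibrium may be arbitrarily close to a threshold.

We next describe the full state in the sliding regime $y_r^*\le\theta_{r+1}$. Define
$$x_i^\circ=a_i(\theta_{r+1})\ \ (i\le r),\qquad x^\circ_{r+1}=\frac{\theta_{r+1}-\Phi_r(\theta_{r+1})}{m_{r+1}},\qquad x_i^\circ=0\ \ (i>r+1).$$
Since $y_r^*\le\theta_{r+1}<y_{r+1}^*$, we have $x_{r+1}^\circ=a_{r+1}(\alpha\theta_{r+1})$ for a unique $\alpha\in[0,1)$. Thus $x^\circ$ would be stationary if class $r+1$, which is indifferent at $x^\circ$, activated with probability $\alpha$.

**Corollary 3.4.** *Let $y_r^*\le\theta_{r+1}$. Suppose that $e^\Gamma d_r<d_{r+1}$ if $r\ge1$, and that $d_{r+1}\le(1-\delta)d_{r+2}$ if $r+2\le p$. Then, after a finite time, no class other than $r+1$ switches, and*
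$$\limsup_{k\to\infty}\sum_im_i|x_i(k)-x_i^\circ|\le3\,\theta_{r+1}\max\{\delta,e^\Gamma-1\}.$$

**Remark 3.5.** Shortening the decision period by a factor $h$ replaces $(\beta,\delta,L)$ by $(h\beta,h\delta,L/h)$. This leaves the thresholds, $y^\circ$, $x^*$ and $x^\circ$ unchanged, and replaces $\Gamma$ by $h\Gamma$. For small $h$, condition (c) and the two degree conditions of Corollary 3.4 hold. In the sliding regime, every nonzero trajectory then ends up within $O(h)$ of $x^\circ$.

## 4. Periodic Orbits and Sharpness

### 4.1. An equilibrium that is not globally stable

Let
$$(d_1,d_2)=(4,5),\qquad (m_1,m_2)=\left(\tfrac{79}{144},\tfrac{65}{144}\right),\qquad\beta=\tfrac3{20},\qquad\delta=\tfrac14,\qquad L=\tfrac{21}2.$$
Then $\theta_1=10/63$, $\theta_2=8/63$ and $y_1^*=19/144$, so
$$\tfrac18<\theta_2<y_1^*<\theta_1<\tfrac16.$$
The equilibrium $x^*=(19/79,0)$ is therefore locally exponentially stable. However, substitution in (2.1) gives
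$$\left(\tfrac9{79},\tfrac9{65}\right)\longmapsto\left(\tfrac{12}{79},\tfrac{12}{65}\right)\longmapsto\left(\tfrac9{79},\tfrac9{65}\right).$$
The prevalence alternates between $1/8$, where both classes are active, and $1/6$, where neither is. This example even satisfies $\delta+\beta d_p\le1$.

### 4.2. Sharpness of the stability conditions

The example is an instance of the following construction.

**Proposition 4.1.** *Fix the degrees, an index $1\le r<p$, and rates $\beta>0$, $\delta\in(0,1)$ such that*
$$\beta d_p\le1,\qquad \beta d_{r+1}\ge\frac{2\delta}{1-\delta}.\tag{4.1}$$
*If $d_r>(1-\delta)d_{r+1}$, there are positive masses and a loss $L$ for which $\theta_{r+1}<y_r^*<\theta_r$ and (2.1) has a locally exponentially stable orbit of period two.*

The inequalities $\theta_{r+1}<y_r^*<\theta_r$ imply that $\delta<B$ and that $r$ is the index defined in (2.3).

**Corollary 4.2.**

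1. *Fix the degrees, $1\le r<p$, $\beta$ and $\delta\in(0,1)$ satisfying (4.1). Then $x^*$ is globally asymptotically stable for all masses and losses with $\theta_{r+1}<y_r^*<\theta_r$ if and only if $d_r\le(1-\delta)d_{r+1}$.*

2. *For every $\varepsilon>0$, there is a two-class system in which a locally exponentially stable endemic equilibrium coexists with a stable two-cycle, and*
$$\delta+\beta d_p<\varepsilon,\qquad \beta d_p\,(1+\max_im_id_i)<1+\varepsilon.$$

Thus the constant $1$ on the right side of condition (c) cannot be increased. Furthermore, no upper bound on $\delta+\beta d_p$ alone ensures global stability.

### 4.3. Sharpness of the band

**Proposition 4.3.** *Fix $p\ge2$ degrees, $\delta\in(0,1/3]$ and $\varepsilon>0$. Each of the following occurs on a stable periodic orbit, for some parameters satisfying Assumption 2.1:*

1. *$\underline y<(1-\delta+\varepsilon)\,y^\circ$;*
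2. *$\overline y>(1+B-\delta-\varepsilon)\,y^\circ$, with $L>1/\varepsilon$ and $B>2\delta$.*

For $\delta\le1/3$, the factor $1-\delta$ in Theorem 3.3 is therefore optimal. In the second family of examples, $\Gamma$ is within $\varepsilon$ of $B-\delta$, so the factor $e^\Gamma$ is attained to first order in $B-\delta$.

## 5. Discussion and Conclusion

Under Assumption 2.1, the level $y^\circ$ identified in [1] determines the long-run prevalence up to explicit factors, whether or not an endemic equilibrium exists. Convergence is more delicate, because classes with nearby thresholds can synchronize and jump over a locally stable equilibrium indefinitely. Several questions remain open.

- We do not know whether the factor $e^\Gamma$ can be replaced by $1+B-\delta$.
- Conditions (b) and (c) are sharp in the uniform sense of Corollary 4.2. We do not characterize global stability for each individual choice of parameters.
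- Our results concern full rationality. With a finite logit parameter, infected nodes also activate, and the infection pressure is no longer a function of the prevalence alone.

## Appendix A. Preliminary results and proofs

We omit the time argument $k$ and use a prime for values at time $k+1$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

### A.1. Preliminary results

Let $g_i=y$ if class $i$ is active and $g_i=0$ otherwise. Then $x_i'$ is a convex combination of $1-\delta$ and $b_ig_i$, so $[0,1]^p$ is invariant. For every $w\ge0$, direct expansion gives
$$x_i'-a_i(w)=(1-\delta-b_ig_i)\bigl(x_i-a_i(w)\bigr)+b_i\bigl(1-a_i(w)\bigr)(g_i-w).\tag{A.1}$$

The first two lemmas assume Assumption 2.1 and $x(0)\ne0$. In particular, $\delta<1$ and $b_1<1$.

**Lemma A.1.** *We have $\inf_ky(k)>0$, and $y(k)\le1-\delta$ for all large $k$.*

*Proof.* Let $\varepsilon_0=\min\{\theta_p,B-\delta\}$. If $y\le\varepsilon_0$, all classes are active and $y'\ge y(1-\delta+B-y)\ge y$. Otherwise $y'\ge(1-\delta)\varepsilon_0$. This proves the first claim.

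For $k\ge1$, we have $1-x_1\ge\min\{\delta,1-b_1\}$. Hence
$$\sum_im_ib_i(1-x_i)\le1-y-\eta,\qquad\eta:=m_1(1-b_1)\min\{\delta,1-b_1\}>0,$$
and so $y'\le y(2-\delta-y-\eta)$. If $y>1-\delta$, then $y'\le(1-\eta)y$. If $y\le1-\delta$, then
$$y'\le y(2-\delta-y)=1-\delta-(1-y)(1-\delta-y)\le1-\delta.$$
Thus $y$ enters $[0,1-\delta]$ and stays there. ∎

Consequently, for all large $k$ and all $i$,
$$0\le1-\delta-b_iy\le1-\delta.\tag{A.2}$$

**Lemma A.2.** *For every $i$,*
$$a_i(\liminf g_i)\le\liminf x_i\le\limsup x_i\le a_i(\limsup g_i)\le a_i(\theta_i).\tag{A.3}$$
*Furthermore, the following hold for $0\le j\le p$.*

1. *If $y(k)\le\theta_j$ for all large $k$, then $\underline y\ge y_j^*$.*
2. *If $y(k)>\theta_{j+1}$ for all large $k$, then $\overline y\le y_j^*$.*
3. *If both hypotheses hold, then $x(k)\to(a_1(y_j^*),\dots,a_j(y_j^*),0,\dots,0)$.*

*Proof.* If $g_i\le w$ eventually, then (A.1) and (A.2) give $(x_i'-a_i(w))^+\le(1-\delta)(x_i-a_i(w))^+$ for large $k$. If $g_i\ge w$ eventually, the same holds for the negative parts. Since $a_i$ is continuous and $g_i\le\theta_i$, we obtain (A.3).

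Under the first hypothesis, (A.3) gives $\underline y\ge\Phi_j(\underline y)$. As $\underline y>0$, this means $\underline y\ge y_j^*$. Under the second, $x_i\to0$ for $i>j$, so $\overline y\le\Phi_j(\overline y)$ and $\overline y\le y_j^*$. Under both, $y\to y_j^*$, and (A.3) gives the limit of $x$. ∎

**Lemma A.3.** *Let $I$ be a finite set, $\tilde\delta\in(0,1)$, $\tilde b_i\in(0,1]$ and $m_i>0$, with $\sum_{i\in I}m_i\le1$ and $\sum_{i\in I}m_i\tilde b_i>\tilde\delta$. Let $u>0$ solve*
$$\sum_{i\in I}\frac{m_i\tilde b_i}{\tilde\delta+\tilde b_iu}=1.\tag{A.4}$$
*Then $u\le1-\tilde\delta/\max_i\tilde b_i$. The map*
$$x_i\mapsto(1-\tilde\delta)x_i+(1-x_i)\tilde b_i\sum_{t\in I}m_tx_t,\qquad i\in I,$$
*has the fixed point $\tilde x_i=\tilde b_iu/(\tilde\delta+\tilde b_iu)$, whose prevalence is $u$. Its Jacobian at $\tilde x$ has spectral radius less than one.*

*Proof.* The function $b\mapsto b/(\tilde\delta+bu)$ is increasing. Hence (A.4) gives $\tilde\delta+u\max_i\tilde b_i\le\max_i\tilde b_i\le1$. Substitution shows that $\tilde x$ is fixed. The Jacobian has entries
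$$J_{it}=(1-\tilde\delta-\tilde b_iu)\mathbf 1_{\{i=t\}}+(1-\tilde x_i)\tilde b_im_t\ge0,$$
and $(J\tilde x)_i=(1-\tilde b_iu)\tilde x_i<\tilde x_i$. So $J$ is a contraction in the norm $\max_i|z_i|/\tilde x_i$. ∎

### A.2. Omitted proofs from Section 3

#### A.2.1. Proof of Proposition 3.1

Fix any $w$ such that
$$0<w\le\underline y,\qquad w\le c_q,\qquad w<y_q^*.\tag{A.5}$$
For $1\le j\le q+1$, define
$$Z_j=y-\sum_{i=j}^qm_ix_i,\qquad\zeta_j=1-\frac1w\sum_{i=j}^qm_ia_i(w),\qquad G_j=Z_j-w\zeta_j.$$
Here $Z_j$ is the infected mass outside the classes $j,\dots,q$. Thus $0\le Z_1\le\dots\le Z_{q+1}=y$. Also $\zeta_j\le\zeta_{q+1}=1$, and $\zeta_1<0$ because $w<y_q^*$.

We prove by induction on $j$ that
$$\liminf_kG_j(k)\ge0.\tag{A.6}$$
This is immediate if $\zeta_j\le0$, which covers $j=1$. Suppose that $\zeta_j>0$ and that (A.6) holds for all smaller indices. Below, $k$ is large enough for (A.2), and $o(1)$ denotes a quantity that tends to zero as $k\to\infty$.

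For $1\le l\le j$, let $Q_l=\sum_{i<l}m_ib_i(1-x_i)\in[0,1]$. We have $m_i(x_i-a_i(w))=G_{i+1}-G_i$ and $b_i(1-a_i(w))=\delta a_i(w)/w$. Summation by parts and the induction hypothesis give
$$\begin{aligned}Q_l&=\delta(\zeta_l-\zeta_1)-b_{l-1}G_l+\sum_{i<l}(b_i-b_{i-1})G_i\\&\ge\delta(\zeta_l-\zeta_1)-b_{l-1}G_l-o(1).\end{aligned}\tag{A.7}$$

**Case 1: $y\le\theta_{j-1}$.** The classes below $j$ are active. Since $w\le\underline y$,
$$Z_j'\ge(1-\delta)Z_j+yQ_j\ge(1-\delta)Z_j+wQ_j-o(1).$$
Applying (A.7) with $l=j$ yields
$$G_j'\ge(1-\delta-b_{j-1}w)G_j+\delta w|\zeta_1|-o(1).\tag{A.8}$$
The coefficient of $G_j$ lies in $[0,1-\delta]$, because $w\le\underline y\le1-\delta$.

**Case 2: $\theta_l<y\le\theta_{l-1}$ for some $1\le l<j$.** We show that
$$G_j'\ge\frac{\zeta_j}{\kappa}(c_q-w)-o(1).\tag{A.9}$$
For $i\ge j$ we have $\theta_i<y$, and also $w\le c_q<\theta_l<y$. By (A.3),
$$x_i\le a_i(y)+o(1)\le\frac yw\,a_i(w)+o(1),\qquad i\ge j.$$
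Therefore
$$Z_j\ge y\zeta_j-o(1).\tag{A.10}$$

Put $S=B_q-B_{l-1}$. If $\kappa S\ge\delta$, then $(1-\delta)y\ge c_q$. In that case (A.9) follows from $Z_j'\ge(1-\delta)Z_j$, (A.10) and $\kappa>1$.

Suppose instead that $\kappa S<\delta$, and write $b=b_{l-1}$. The classes below $l$ are active, so $Z_j'\ge(1-\delta)Z_j+yQ_l$. Using (A.7), $\zeta_1<0$ and $G_l\le Z_j-w\zeta_l$, we get
$$Z_j'\ge(1-\delta-by)Z_j+y(\delta+bw)\zeta_l-o(1).\tag{A.11}$$
Since $b\le b_i$ for $i\ge l$,
$$(\delta+bw)(1-\zeta_l)=\sum_{i=l}^qm_ib_i\,\frac{\delta+bw}{\delta+b_iw}\le S.$$
As $S<\delta$ and $\zeta_j\le1$, it follows that
$$(\delta+bw)\zeta_l\ge\delta+bw-S\ge(\delta+bw-S)\zeta_j.$$
Insert this and (A.10) into (A.11), and subtract $w\zeta_j$. The result is
$$G_j'\ge\zeta_j\bigl[(1-by)(y-w)-Sy\bigr]-o(1).$$
Now $by\le1/L$, so $1-by\ge1/\kappa$. The bracket is therefore at least $[y(1-\kappa S)-w]/\kappa\ge(c_q-w)/\kappa$. This proves (A.9).

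In both cases, $(G_j')^-\le(1-\delta)G_j^-+o(1)$. Hence $G_j^-\to0$, which completes the induction.

Now take $j=q+1$, so that $G_j=y-w$ and $\zeta_j=1$. By (A.6), (A.8) and (A.9),
$$y'\ge\begin{cases}w+\delta w|\zeta_1|-o(1),&y\le\theta_q,\\ w+(c_q-w)/\kappa-o(1),&y>\theta_q.\end{cases}\tag{A.12}$$
If $\underline y<\min\{y_q^*,c_q\}$, then $w=\underline y$ satisfies (A.5), and (A.12) gives $\underline y>w$. This contradiction proves the first assertion.

If $(1-\delta)\theta_q<y_q^*$, the first assertion shows that $w=(1-\delta)\theta_q$ satisfies (A.5). For large $k$, (A.12) gives $y'>w$ when $y\le\theta_q$. When $y>\theta_q$, we have $y'\ge(1-\delta)y>w$ directly. ∎

#### A.2.2. Proof of Proposition 3.2

Fix $\omega\in\bigl(\frac1{1+\delta L},1\bigr]$ and $\varepsilon>0$. By the choice of $\omega$,
$$\chi:=1-\delta+\frac{1-\omega}{\omega L}<1.$$

**Step 1: choice of a level.** For $1\le i\le p$, put
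$$\tau_i=\log\max\{\theta_i,y^\circ\},\qquad\mu_i=\max\{B_i,\delta\}-\max\{B_{i-1},\delta\},\qquad\nu_i=\frac{\omega\delta\,m_ia_i(y_r^*)}{y^\circ}\mathbf 1_{\{i\le r\}}.$$
The weights are nonnegative, with $\sum_i\mu_i=B-\delta$ and $\sum_i\nu_i=\omega\delta y_r^*/y^\circ\le\omega\delta$. We seek $t$ such that
$$\sum_{i:\ s\le\tau_i<t}\mu_i\le t-s\quad\text{for all }s<t,\qquad\sum_{i:\ t<\tau_i\le s}\nu_i\le s-t\quad\text{for all }s>t.\tag{A.13}$$

Let $F(t)=t-\sum_{\tau_i<t}\mu_i$ and $M(t)=\sup_{s\le t}F(s)$. The first condition fails exactly where $F(t)<M(t)$. The function $M$ is nondecreasing and $1$-Lipschitz, and it is locally constant at every such point other than the $\tau_i$. Thus $t-M(t)$ is nondecreasing, takes values in $[0,\sum_i\mu_i]$, and has derivative one at almost every point of failure. The first condition therefore fails on a set of measure at most $B-\delta$. By reflection, the second fails on a set of measure at most $\omega\delta$.

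Hence we can choose $t\notin\{\tau_1,\dots,\tau_p\}$ satisfying (A.13), with
$$\log y^\circ<t<\log y^\circ+B-\delta+\omega\delta+\varepsilon.\tag{A.14}$$
Let $v=e^t$, and let $j$ be the index with $\theta_{j+1}<v<\theta_j$. Since $v>y^\circ\ge\theta_{r+1}$, we have $j\le r$, and so $y_j^*\le y^\circ<v$. We will show that $\overline y\le v$.

**Step 2: a Lyapunov function.** For $i\le j$, write $\hat x_i=a_i(y_j^*)$ and $n_i=(\hat x_i-x_i)^+$. Define
$$N=\sum_{i\le j}m_in_i,\qquad U=\omega N+(y-v)^+=\max\{\omega N,\ \omega N+y-v\}.$$
Note that $(y_j^*-y)^+\le N$. Let $k$ be large enough for (A.2), let $l$ be the number of active classes, and set
$$R=y\sum_{i\le\min\{j,l\}}m_ib_in_i,\qquad E=\delta\sum_{l<i\le j}m_i\hat x_i.$$
Every active class has $b_iy\le1/L$. Hence $R\le N/L$, and
$$\omega(1-\delta)N+(1-\omega)R\le\chi\,\omega N.\tag{A.15}$$

For an active class $i\le j$, (A.1) gives
$$n_i'\le(1-\delta-b_iy)n_i+b_i(1-\hat x_i)(y_j^*-y)^+.$$
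For an inactive class $i\le j$, we have $n_i'\le(1-\delta)n_i+\delta\hat x_i$. Summing and using (2.2),
$$N'\le(1-\delta)N-R+\delta(y_j^*-y)^++E.\tag{A.16}$$

**Case 1: $y\le v$.** Here $l\ge j$, $E=0$, $R\ge b_1yN$ and $U=\omega N$. By (A.16),
$$N'\le(1-b_1y)N.$$
Next, use $1-x_i\le1-\hat x_i+n_i$ for $i\le j$, and $1-x_i\le1$ for $j<i\le l$. With (2.2), this gives
$$y'\le\bigl(1-\delta+\min\{\delta,B_j\}+B_l-B_j\bigr)y+R\le Ky+R,\qquad K:=1+\sum_{j<i\le l}\mu_i.$$
Combining this with (A.15) and (A.16), and using $\omega\delta\le1\le K$, we obtain
$$y'+\omega N'\le K\max\{y,y_j^*\}+\chi\,\omega N.$$
If $l=j$, then $K=1$ and $\max\{y,y_j^*\}\le v$. If $l>j$, then $\max\{y,y_j^*\}\le e^{\tau_l}$, while (A.13) gives $K\le1+t-\tau_l\le e^{t-\tau_l}$. In either event, $K\max\{y,y_j^*\}\le v$. Therefore
$$U'\le\max\{\chi,\,1-b_1y\}\,U.\tag{A.17}$$

**Case 2: $y>v$.** Here $l\le j$, $y>y_j^*$ and $U=\omega N+y-v$. Since $yb_i(1-\hat x_i)\ge\delta\hat x_i$, (2.2) gives
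$$y'\le(1-\delta)y+y\Bigl(\delta-\sum_{l<i\le j}m_ib_i(1-\hat x_i)\Bigr)+R\le y+R-E.$$
By (A.15) and (A.16),
$$y'+\omega N'-v\le y-v+\chi\,\omega N-(1-\omega)E\le U.$$
If $l=j$, then $E=0$. If $l<j$, then $\hat x_i\le a_i(y_r^*)$ and (A.13) give
$$\omega E\le y^\circ\sum_{l<i\le j}\nu_i\le v(\tau_{l+1}-t)\le v\bigl(e^{\tau_{l+1}-t}-1\bigr)=\theta_{l+1}-v<y-v.$$
In either event, $\omega N'\le\omega N+\omega E\le U$. Therefore $U'\le U$.

**Step 3: conclusion.** By Lemma A.1, the factor in (A.17) is bounded by a constant less than one. If Case 1 occurs infinitely often, then $U\to0$, and so $\overline y\le v$. Otherwise $y(k)>v>\theta_{j+1}$ for all large $k$, and Lemma A.2 gives $\overline y\le y_j^*<v$.

In view of (A.14), letting $\varepsilon\downarrow0$ and $\omega\downarrow1/(1+\delta L)$ completes the proof. ∎

#### A.2.3. Proof of Theorem 3.3

*Part 1.* Let $q=r$ if $y_r^*>\theta_{r+1}$, and $q=r+1$ otherwise. Since $y_0^*=0$ and $y_p^*>0=\theta_{p+1}$, we have $1\le q\le p$. By (2.3), $y^\circ=\min\{y_q^*,\theta_q\}$.

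If $\overline y<y^\circ$, then $y(k)\le\theta_q$ eventually, and Lemma A.2 gives $\underline y\ge y_q^*\ge y^\circ$, a contradiction. If $\underline y>y^\circ$, then $y(k)>\theta_{r+1}$ eventually, and Lemma A.2 gives $\overline y\le y_r^*\le y^\circ$, again a contradiction. Hence $\underline y\le y^\circ\le\overline y$.

The upper bound is Proposition 3.2. For $L>1$, Proposition 3.1 gives
$$\underline y\ge\min\{y_q^*,(1-\delta)\theta_q\}\ge(1-\delta)y^\circ.$$
For $L\le1$, we have $\theta_p\ge1$. Then $r=p$, all classes are always active, and Lemma A.2 gives $\underline y\ge y_p^*=y^\circ$.

*Part 2.* Suppose $y_r^*=\theta_r$, and take $x(0)=(1+\varepsilon)x^*$ with small $\varepsilon>0$. Class $r$ is inactive, so $x_r(1)\to(1-\delta)x_r^*\ne x_r^*$ as $\varepsilon\downarrow0$. Thus $x^*$ is not Lyapunov stable.

Now suppose $\theta_{r+1}<y_r^*<\theta_r$. Near $x^*$, exactly the classes $1,\dots,r$ are active. The Jacobian is block triangular. One diagonal block is the matrix of Lemma A.3 with $I=\{1,\dots,r\}$, and the other is $1-\delta$ times the identity. Hence $x^*$ is locally exponentially stable.

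For global attraction, it suffices to show that
$$y(k)>\theta_{r+1}\quad\text{for all large }k.\tag{A.18}$$
Indeed, Lemma A.2(2) then gives $\overline y\le y_r^*<\theta_r$, and Lemma A.2(3) gives $x(k)\to x^*$.

Under (a), (A.18) holds because $\theta_{p+1}=0$. So let $r<p$. By (2.2),
$$\frac1L=b_{r+1}\theta_{r+1}<b_py_r^*\le b_p-\delta.\tag{A.19}$$
In particular $L>1$, and Proposition 3.1 applies with $q=r$.

Under (b), we have $(1-\delta)\theta_r\ge\theta_{r+1}$. If $(1-\delta)\theta_r<y_r^*$, the second assertion of Proposition 3.1 gives (A.18). Otherwise, the first gives $\underline y\ge y_r^*>\theta_{r+1}$.

Under (c), (A.19) gives
$$\frac1\kappa=1-\frac1L>1+\delta-b_p\ge d_p\max_im_ib_i.$$
The degrees are distinct integers, so for every $l\le r$,
$$\kappa(B_r-B_{l-1})<\frac{r-l+1}{d_p}\le\frac{d_{r+1}-d_l}{d_{r+1}}=1-\frac{\theta_{r+1}}{\theta_l}.$$
Hence $c_r>\theta_{r+1}$, and $\underline y\ge\min\{y_r^*,c_r\}>\theta_{r+1}$. This proves (A.18).

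*Part 3.* Here $r<p$ and $y_{r+1}^*>\theta_{r+1}$. If $y(k)\le\theta_{r+1}$ for all large $k$, Lemma A.2 gives $\underline y\ge y_{r+1}^*$, which is impossible. If $y(k)>\theta_{r+1}$ for all large $k$, it gives
$$\theta_{r+1}\le\underline y\le\overline y\le y_r^*\le\theta_{r+1}.$$
This forces $y_r^*=\theta_{r+1}$ and $y(k)\to\theta_{r+1}$. ∎

#### A.2.4. Proof of Corollary 3.4

Write $\theta=\theta_{r+1}$ and $\epsilon=\max\{\delta,e^\Gamma-1\}$. Since $\theta<y_{r+1}^*<1$, we have $L>1$. Theorem 3.3 gives $\overline y\le e^\Gamma\theta<\theta_r$. Proposition 3.1 with $q=r+1$ gives $y(k)>(1-\delta)\theta\ge\theta_{r+2}$ for large $k$. So, eventually, the classes $i\le r$ are always active and the classes $i>r+1$ are always inactive. In particular, $x_i\to0$ for $i>r+1$.

For $i\le r$, (A.3) and the monotonicity of $a_i(w)/w$ give
$$(1-\delta)a_i(\theta)\le\liminf x_i\le\limsup x_i\le e^\Gamma a_i(\theta).$$
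Hence $\limsup\sum_{i\le r}m_i|x_i-x_i^\circ|\le\epsilon\,\Phi_r(\theta)\le\epsilon\theta$. Finally, $x^\circ$ has prevalence $\theta$, so
$$m_{r+1}|x_{r+1}-x_{r+1}^\circ|\le|y-\theta|+\sum_{i\ne r+1}m_i|x_i-x_i^\circ|.$$
The right side has upper limit at most $2\epsilon\theta$. Adding the estimates gives the result. ∎

### A.3. Omitted proofs from Section 4

We construct orbits with one step of infection followed by one step of recovery. For the moment, we allow some masses to be zero. Set
$$\tilde\delta=\delta(2-\delta),\qquad\tilde b_i=(1-\delta)b_i.$$

**Lemma A.4.** *Let $\delta\in(0,1)$ and $b_p\le1$, and let $I=\{i:m_i>0\}$. Suppose $(1-\delta)B>\tilde\delta$, and let $u>0$ solve (A.4). Suppose that*
$$u<\theta_i<\frac u{1-\delta}\quad\text{for all }i\in I,$$
*and that no threshold equals $u$ or $u/(1-\delta)$. Then (2.1) has a locally exponentially stable two-cycle with prevalences $u$ and $u/(1-\delta)$. The cycle persists, and varies continuously, under small changes of the masses.*

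*Proof.* Consider a step with all classes in $I$ active, followed by a step with all of them inactive. On the coordinates in $I$, the composition is the map of Lemma A.3. Starting from its fixed point, the prevalence takes the values $u$, $u/(1-\delta)$, $u$. By hypothesis, these values produce exactly the assumed activation pattern.

A coordinate outside $I$ does not affect the prevalence. At each step it undergoes an affine self-map of $[0,1]$, with slope $1-\delta-b_ig_i\in(-1,1)$. It therefore has a unique two-periodic response. The Jacobian of the full two-step map is block triangular, and has spectral radius less than one.

The cycle avoids all thresholds, so the two-step map is locally polynomial in the state and the masses. In a suitable norm, it contracts a small closed ball around the periodic point into the interior of that ball. This remains true for nearby masses. The resulting fixed point depends continuously on the masses, and it lies in $[0,1]^p$ because this set is closed and invariant. ∎

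#### A.3.1. Proof of Proposition 4.1

Let $\rho=d_r/d_{r+1}\in(1-\delta,1)$. By (4.1), $b_r=\rho b_{r+1}>2\delta$. First take $m_r=s$, $m_{r+1}=1-s$ and all other masses zero, where $s\in[s_0,1]$ and $s_0=\delta/b_r<1/2$. Then $y_r^*=s-s_0$.

Let $u(s)$ be the positive solution of (A.4), or zero if there is none. This is a continuous function of $s$. At $s=s_0$,
$$B=\delta+(1-s_0)b_{r+1}>\delta+\frac\delta{1-\delta}=\frac{\tilde\delta}{1-\delta},$$
so $u(s_0)>0=y_r^*$. At $s=1$,
$$u(1)=\bigl(1-\tilde\delta/\tilde b_r\bigr)^+<1-\delta/b_r=y_r^*.$$
The ratio $u/y_r^*$ thus tends to infinity as $s\downarrow s_0$, and is less than one at $s=1$. By continuity, there is $s\in(s_0,1)$ with
$$u<y_r^*<\frac u{1-\delta}.\tag{A.20}$$

Since $1-\delta<\rho<1$, we can choose $L$ so that
$$\max\Bigl\{y_r^*,\frac u\rho\Bigr\}<\theta_r<\min\Bigl\{\frac{y_r^*}\rho,\frac u{1-\delta}\Bigr\}.$$
As $\theta_{r+1}=\rho\theta_r$, this gives
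$$u<\theta_{r+1}<y_r^*<\theta_r<\frac u{1-\delta}.$$
After excluding finitely many values of $L$, no other threshold equals $u$ or $u/(1-\delta)$. Lemma A.4 now provides the cycle. If $p>2$, perturb the masses slightly to make them all positive. The cycle and the strict inequalities persist. ∎

#### A.3.2. Proof of Corollary 4.2

Part 1 combines condition (b) of Theorem 3.3 with Proposition 4.1.

For part 2, take degrees $d$ and $d+1$ with $d\ge3$, and set $r=1$, $\delta=1/d$ and $\beta=2/(d^2-1)$. Then $b_2=2\delta/(1-\delta)\le1$ and $d>(1-\delta)(d+1)$, so the preceding construction applies.

Here $\tilde b_2=2\delta$, so Lemma A.3 gives $u\le\delta/2$. By (A.20), $y_1^*\to0$ as $d\to\infty$. Therefore
$$m_1=\frac\delta{b_1}+y_1^*=\frac{d^2-1}{2d^2}+y_1^*\longrightarrow\frac12.$$
Since $\beta d_p=2/(d-1)$, we obtain $\delta+\beta d_p\to0$ and $\beta d_p(1+\max_im_id_i)\to1$. ∎

#### A.3.3. Proof of Proposition 4.3

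Let $b^\dagger=\tilde\delta/(1-\delta)$. For $\delta\le1/3$, we have $2\delta<b^\dagger<1$. Choose $\beta$ so that $b_p\in(b^\dagger,1]$, and first take $m_p=1$. The solution of (A.4) is $u=1-b^\dagger/b_p$.

Choose $L$ so that $\theta_p=u/\xi$, where $\xi\in(1-\delta,1)$. For all but finitely many $\xi$, Lemma A.4 gives a stable two-cycle with prevalences $\xi\theta_p$ and $\xi\theta_p/(1-\delta)$.

Now give the other classes small positive masses. Then $B_{p-1}\le\delta$, so $y_{p-1}^*=0$. The perturbed cycle still exceeds $\theta_p$, so Lemma A.2(2) with $j=p$ gives $y_p^*\ge\overline y>\theta_p$. Hence $r=p-1$ and $y^\circ=\theta_p$. As the added masses tend to zero,
$$\frac{\underline y}{y^\circ}\to\xi,\qquad\frac{\overline y}{y^\circ}\to\frac\xi{1-\delta},\qquad B\to b_p.$$

Taking $\xi$ close to $1-\delta$ proves the first claim. For the second, take $\xi$ close to $1$ and $b_p$ close to $b^\dagger$. The claim follows because $1+b^\dagger-\delta=1/(1-\delta)$, and $L=\xi/(b_pu)\to\infty$ as $b_p\downarrow b^\dagger$. ∎
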